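# Bounding the Size of the Solution Set of a Randomly Perturbed Convex Vector Optimization Problem with Cone Constraints and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a random linear term, with independent coefficients of density at most $\phi$, to the $l\ge2$ objectives of a convex vector optimization problem in $R^n$. Suppose that the differences of the objectives vary by at most $L$ on the feasible part of a cube of side $D$. We prove that the weakly efficient solutions in this cube are covered, on average, by $[C(1+\sqrt{n\phi DL}/\varepsilon)]^{l-1}$ balls of radius $\varepsilon$, where $C$ is an absolute constant. Neither smoothness nor a constraint qualification is needed. Without the perturbation, exponentially many balls may be required. For fixed $l$, the order of the bound is optimal as $\varepsilon\to0$ whenever $n\ge2(l-1)$ and $\phi L\ge320(l-1)nD$.

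We then consider penalty paths with exponent greater than one and fixed positive weights, for locally Lipschitz objectives with a nonempty compact weakly efficient solution set. For almost every small perturbation, the path is unique, continuous, and convergent. Its length is finite if the constraint has an error bound whose concave modulus passes an explicit integral test. Every concave modulus failing the test admits a planar counterexample.

**Key Words.** Convex vector optimization, weakly efficient solutions, smoothed analysis, covering numbers, penalty paths.

## 1. Introduction and Preliminaries

Let $X\subset R^n$ be closed and convex, and let $K$ be a closed convex cone in a normed space $Y$. We study the problem

$$\text{(P)}\qquad \min\ (f_1(x),\dots,f_l(x)),\quad \text{s.t. } x\in X,\ g(x)\in-K,$$

in the setting of Huang, Yang, and Teo (Ref. 1). Each $f_i:X\to R$ is convex and lower semicontinuous (lsc). The map $g:X\to Y$ is convex with respect to $K$, and $\xi\circ g$ is lsc for every $\xi$ in the dual cone. The feasible set $X_0$ is nonempty. The constraint violation

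$$d(x)=\operatorname{dist}(g(x),-K)$$

is the supremum of those $\xi(g(x))$ with $\|\xi\|\le1$, so it is convex and lsc. Convex semidefinite and semi-infinite programs are special cases.

For $c=(c_1,\dots,c_l)$ with $c_i\in R^n$, let $(\mathrm P_c)$ be the problem with the same constraints and the objectives

$$F_i(x)=f_i(x)+c_i\cdot x.$$

The perturbation is called *common* if all the $c_i$ are equal. We then identify $c$ with a vector of $R^n$.

**Definition 1.1.** Let $b\ge0$. A point $x\in X_0$ is $b$-weakly efficient for $(\mathrm P_c)$ if no $x'\in X_0$ satisfies $F_i(x')<F_i(x)-b$ for all $i$. These points form the set $\mathrm{WE}^b(c)$, and $\mathrm{WE}(c)=\mathrm{WE}^0(c)$. The point $x$ is efficient if no $x'\in X_0$ satisfies $F(x')\le F(x)$ and $F(x')\ne F(x)$.

A $b$-minimizer of a function is a point whose value exceeds the infimum by at most $b$. By the separation theorem, $x\in\mathrm{WE}^b(c)$ if and only if

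$$x\text{ is a $b$-minimizer of }\lambda\cdot F\text{ on }X_0\text{ for some }\lambda\ge0\text{ with }\textstyle\sum_i\lambda_i=1. \tag{1}$$

**Definition 1.2.** A random vector is $\phi$-bounded if its coordinates are independent and have densities at most $\phi$. A random perturbation $c$ is $\phi$-bounded if $\sum_i\lambda_ic_i$ is $\phi$-bounded for every $\lambda\in R^l$ with $\sum_i\lambda_i=1$.

One example is a common perturbation by a $\phi$-bounded vector. Another consists of $ln$ independent coefficients with densities at most $\phi/l$, because some $\lambda_i$ is at least $1/l$.

**Definition 1.3.** For a bounded set $S\subset R^n$, let $N_\varepsilon(S)$ be the largest number of points of $S$ with mutual Euclidean distances at least $\varepsilon$.

The balls of radius $\varepsilon$ around a largest such family cover $S$. Hence, the $k$-dimensional Hausdorff measure satisfies

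$$\mathcal H^k(S)\le2^k\liminf_{\varepsilon\downarrow0}\varepsilon^kN_\varepsilon(S). \tag{2}$$

Cubes are closed and parallel to the axes. The letter $C$ denotes absolute constants, which may change from line to line. The symbol $\mathbb E$ denotes expectation, or outer expectation if measurability is not evident.

It is known when $\mathrm{WE}(0)$ is nonempty and compact (Refs. 1–3). In that case, Theorem 2.1 of Ref. 1 shows that each $f_i(x)\to+\infty$ as $\|x\|\to\infty$ in $X_0$. Compactness, however, says little about size. The weights in (1) have only $l-1$ degrees of freedom, but the solution set can be far larger.

**Example 1.1.** Let $n\ge3$, and let $w:[0,1]\to[0,1]^{n-2}$ be continuous and onto. Let $X_0$ be the convex hull of the curve $(t,t^2,w(t))$, and let $f(x)=(x_2,\,x_2-2x_1)$. The weight $(1-s,s)$ selects the point with $t=s$, so $\mathrm{WE}(0)$ is the whole curve. With just two linear objectives, its dimension is at least $n-2$, and $N_1(\mathrm{WE}(0))\ge2^{n-2}$.

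Several earlier results limit this behavior in special cases.

(i) For smooth problems, a manifold structure is available under nondegeneracy assumptions (Refs. 4–5).

(ii) For linear objectives on a convex body, the solution set is related to a shadow boundary. Almost all shadow boundaries have finite measure in the expected dimension (Refs. 6–7, following Ref. 8). Perimeter estimates for random planar shadows of polytopes are used in Ref. 9.

(iii) In the objective space, polynomially many points approximate the efficient values when $l$ is fixed (Ref. 10). By Example 1.1, this fails for the solutions themselves.

(iv) For feasible sets in $\{0,1\}^n$, with one arbitrary objective and $l-1$ random linear ones, the expected number of efficient solutions is polynomial for fixed $l$ (Refs. 11–13). The bound of Ref. 13 is $O(n^{2(l-1)}\phi^{l-1})$ for quasiconcave densities on $[-1,1]$. These proofs rely on integrality.

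To our knowledge, no bound polynomial in $n$ was known for general convex problems. Section 2 proves such a bound for every fixed $l$. It also shows that the order is optimal in the range stated in the abstract, and that a cover can be found with polynomially many convex programs on average.

Section 3 returns to the penalty method of Ref. 1, where it is proved that limit points of penalty solutions are weakly efficient. More cannot be expected of solution paths in general: even for smooth convex data, central paths can oscillate and regularization paths can have infinite length (Ref. 14). For locally Lipschitz objectives, fixed positive weights, and penalty exponents greater than one, we determine exactly which concave error bound moduli guarantee finite length for almost every small perturbation.

## 2. Bounds on the Size of the Weakly Efficient Solution Set

The argument rests on one integral inequality, which we apply once to the perturbation and once to the weights. Its proof uses the change of variables by the logarithmic Laplace transform from Klartag (Ref. 15).

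**Proposition 2.1.** Let $u:R^j\to R\cup\{+\infty\}$ be proper, convex, and lsc, with domain in a cube of side $D$. Let $b>0$, and let $S(p)$ be the set of $b$-minimizers of $u(y)+p\cdot y$. Then,

$$\int_{R^j}(\operatorname{vol}S(p))^2\,dp\le(127\,bD/j)^j.$$

**Proof.** We may assume that the domain has interior points. Put $\tau=b/j$, and consider the probability density

$$\pi_p(y)=\frac1{Z(p)}\exp\Big(-\frac{u(y)+p\cdot y-\min_z[u(z)+p\cdot z]}{\tau}\Big).$$

Let $m(p)$ be its mean and $\Sigma(p)$ its covariance matrix. Integration over $S(p)$ gives $\operatorname{vol}S(p)\le e^jZ(p)$.

Since $\pi_p\le1/Z(p)$, the entropy of $\pi_p$ is at least $\log Z(p)$. It is at most the entropy $\frac12\log[(2\pi e)^j\det\Sigma(p)]$ of a Gaussian with the same covariance. Thus,

$$(\operatorname{vol}S(p))^2\le(2\pi e^3)^j\det\Sigma(p).$$

The derivative of $m$ is the negative definite matrix $-\Sigma/\tau$. Hence, $m$ maps $R^j$ injectively into the cube, and $\int\det\Sigma(p)\,dp\le\tau^jD^j$. Finally, $2\pi e^3<127$. □

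For a nonempty compact set $S\subset R^n$, let $\Delta_j(S)$ be the largest $j$-volume of a parallelotope spanned by $x_1-x_0,\dots,x_j-x_0$ with all $x_i\in S$. Put $\Delta_0=1$ and $\Delta_{n+1}=0$. Comparisons between entropy and such determinants are familiar in Banach space theory (see Ref. 16). We prove the form that we need.

**Proposition 2.2.** For every nonempty compact set $S\subset R^n$,

$$N_\varepsilon(S)^2\le4\max_{0\le j\le n}(87/\varepsilon^2)^j\Delta_j(S)^2.$$

**Proof.** Put $\delta=\varepsilon/4$, and let $m$ maximize $\delta^{-j}\Delta_j$. Let $A$ be the affine hull of points $x_0,\dots,x_m$ attaining $\Delta_m$, and take $x_0$ as the origin. Since $\Delta_{m+1}\le\delta\Delta_m$, every point of $S$ is within $\delta$ of $A$. If $m=0$, then $N_\varepsilon(S)=1$. So, let $m\ge1$.

Project $N=N_\varepsilon(S)$ separated points orthogonally onto $A$. The open balls of radius $\delta$ in $A$ around the projections are disjoint. Let $M$ be the second moment matrix of the uniform distribution on the projections. The uniform distribution on the union of the balls has second moment matrix at most $\Sigma=M+(\delta^2/m)I$.

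By the Markov inequality, at least half of this union lies in the ellipsoid $\{y:y^T\Sigma^{-1}y\le2m\}$. Comparing volumes, we get

$$N^2\le4\cdot2^m\det(I+m\delta^{-2}M).$$

By the Cauchy–Binet formula, the coefficient of $t^j$ in $\det(I+tM)$ is $1/j!$ times the expected Gram determinant of $j$ independently chosen projections. It is therefore at most $\Delta_j^2/j!$. The choice of $m$ now gives

$$N^2\le4\cdot2^m\sum_{j\le m}\frac{m^j}{j!}\,\delta^{-2j}\Delta_j^2\le4(2e)^m\delta^{-2m}\Delta_m^2.$$

The conclusion follows from $32e<87$. □

Let $Z$ be any nonempty subset of a cube of side $D$ in $R^n$, and let $u:Z\to R$ be bounded below. Define

$$V(p)=\inf_{x\in Z}[u(x)+p\cdot x],$$

$$S_b(p)=\{x\in R^n: V(p')\le V(p)+(p'-p)\cdot x+b,\ \forall p'\}. \tag{3}$$

This is the set of $b$-minimizers of $\hat u(x)+p\cdot x$, where $\hat u$ is the closed convex envelope of $u$. It is compact and convex, and it contains all $b$-minimizers of $u(x)+p\cdot x$ on $Z$. The next result is a continuous counterpart of the isolation lemma of discrete optimization (see Ref. 17).

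**Proposition 2.3.** Let $p$ be a $\phi$-bounded random vector, and let $b>0$. Then,

$$\mathbb E\,\Delta_j(S_b(p))^2\le(127\,n\phi Db)^j,\qquad j=0,\dots,n. \tag{4}$$

If $b\le\varepsilon^2/(25000\,n\phi D)$, then $\mathbb E\,N_\varepsilon(S_b(p))^2\le8$.

**Proof.** Let $J$ be a set of $j\ge1$ coordinates, and let $v_J$ be the $j$-volume of the projection of $S_b(p)$ onto these coordinates. Condition on the $p_i$ with $i\notin J$. The projection is then the set of $b$-minimizers of $u_J(y)+p_J\cdot y$, where

$$u_J(y)=\min\Big\{\hat u(x)+\sum_{i\notin J}p_ix_i: x_J=y\Big\}.$$

The density of $p_J$ is at most $\phi^j$. So, Proposition 2.1 gives $\mathbb Ev_J^2\le(127\phi Db/j)^j$.

The set $S_b(p)$ contains every simplex spanned by its points. By the Cauchy–Binet formula, $\Delta_j^2\le(j!)^2\sum_{|J|=j}v_J^2$. Since $(j!)^2\binom nj\le j^jn^j$, we obtain (4).

For the last assertion, replace the maximum in Proposition 2.2 by a sum and use $87\cdot127/25000<1/2$. □

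Next, we pass from one scalar problem to a family of them. Let $B$ be the unit ball of $\|\cdot\|_1$ in $R^k$, $k\ge1$. We call a function *$L$-regular* if, after a linear function is subtracted, it is $L$-Lipschitz on $2B$ for this norm.

For a convex body $T\subset R^k$, the Rogers–Shephard inequality gives $\operatorname{vol}(T-T)\le4^k\operatorname{vol}T$ (Ref. 18). The Bourgain–Milman inequality states that the volumes of a symmetric convex body and its polar have product at least $(Ck)^{-k}$ (Ref. 19). Consequently, there is an absolute constant $\kappa>0$ such that

$$\operatorname{vol}T\cdot\operatorname{vol}(T-T)^\circ\ge(\kappa/k)^k. \tag{5}$$

The idea of using a volume product to count caps also appears in polytope approximation (Ref. 20).

**Proposition 2.4.** Let $v$ be concave and $L$-regular on $2B$, and let $b>0$. Let $A_1,\dots,A_N$ be affine functions, not necessarily distinct, such that $A_i\ge v$ on $2B$ and $\min_B(A_i-v)\le b$. Put

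$$\nu(\mu)=\#\{i:A_i(\mu)\le v(\mu)+2b\}.$$

Then,

$$N^2\le[C(1+L/b)]^k\,\frac1{\operatorname{vol}(2B)}\int_{2B}\nu(\mu)^2\,d\mu.$$

**Proof.** Subtracting the same linear function from $v$ and all $A_i$, we may assume that $v$ is $L$-Lipschitz. Define on $R^k$ the convex function

$$h(\mu)=\min_{\mu'\in2B}\big[-v(\mu')+L\|\mu-\mu'\|_1\big]+2b\max\{\|\mu\|_1-1,0\}.$$

Its first term equals $-v$ on $2B$. Let $W(\mu)$ be the volume of

$$\partial_{3b}h(\mu)=\{y:h(\mu')\ge h(\mu)+y\cdot(\mu'-\mu)-3b,\ \forall\mu'\}.$$

This is the set of $3b$-minimizers of $h^*(y)-\mu\cdot y$, where $h^*$ is the conjugate of $h$. The domain of $h^*$ lies in a cube of side $2L+4b$. By Proposition 2.1,

$$\int_{R^k}W^2\le[381\,b(2L+4b)/k]^k. \tag{6}$$

Fix $i$. Put $G=A_i+h$ and $T_i=\{\mu:G(\mu)\le2b\}$. We have $G\ge0$ on $2B$, $G\ge2b$ on the boundary of $2B$, and $G(\mu_0)\le b$ for some $\mu_0\in B$. By convexity, $T_i$ is a convex body contained in $2B$, with $\mu_0$ in its interior. Moreover, $A_i\le v+2b$ on $T_i$.

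Take $q\in b(T_i-T_i)^\circ$, so that $q\cdot\mu$ varies by at most $b$ on $T_i$. On the boundary of $T_i$, the convex function $G(\mu)-q\cdot\mu$ is at least its value at $\mu_0$. Hence, its minimum over $R^k$ is attained in $T_i$. It varies by at most $3b$ on $T_i$, so

$$q-\nabla A_i\in\partial_{3b}h(\mu),\qquad\forall\mu\in T_i.$$

Together with (5), this yields $\int_{T_i}W\ge(\kappa b/k)^k$.

Summing over $i$, we obtain

$$N(\kappa b/k)^k\le\int_{2B}W\nu\le\Big(\int_{R^k} W^2\Big)^{1/2}\Big(\int_{2B}\nu^2\Big)^{1/2}.$$

It remains to use (6), $\operatorname{vol}(2B)=4^k/k!$, and $k^k/k!\le e^k$. □

Combining the last two propositions gives a bound for parametric problems, which requires no convexity.

**Proposition 2.5.** Let $Z$ be a nonempty subset of a cube of side $D$ in $R^n$. Let $u:Z\to R$ and $y:Z\to R^k$ be such that $u+\mu\cdot y$ is bounded below whenever $\|\mu\|_1<3$. Let $p:R^k\to R^n$ be a random affine map with $p(\mu)$ $\phi$-bounded for each $\mu\in2B$. Put

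$$\Phi(x,\mu)=u(x)+\mu\cdot y(x)+p(\mu)\cdot x,\qquad v(\mu)=\inf_{x\in Z}\Phi(x,\mu).$$

Suppose that $v$ is $L$-regular, where $L$ may be random. Let $\Gamma^b$ be the set of points which are $b$-minimizers of $\Phi(\cdot,\mu)$ for some $\mu\in B$.

Then, there are nonnegative random variables $\Theta_\varepsilon$ and $\Theta$, with expectations at most $8$, such that almost surely

$$N_\varepsilon(\Gamma^b)^2\le[C(1+n\phi DL/\varepsilon^2)]^k\,\Theta_\varepsilon\quad\text{for } b=\frac{\varepsilon^2}{50000\,n\phi D}, \tag{7}$$

$$\mathcal H^k(\Gamma^0)^2\le(Cn\phi DL)^k\,\Theta. \tag{8}$$

**Proof.** Let $V(\mu,p)$ and $S_{2b}(\mu,p)$ be given by (3) for the function $u+\mu\cdot y$. The function $V$ is finite and concave, hence continuous, for $\|\mu\|_1<3$. Thus, $S_{2b}$ has a closed graph and values in a fixed cube, and $N_\varepsilon(S_{2b}(\mu,p))$ is upper semicontinuous.

Let $\Theta_\varepsilon$ be the average of $N_\varepsilon(S_{2b}(\mu,p(\mu)))^2$ over $\mu\in2B$. Proposition 2.3 and the Fubini theorem give $\mathbb E\Theta_\varepsilon\le8$.

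Let $x_1,\dots,x_N\in\Gamma^b$ have mutual distances at least $\varepsilon$. Apply Proposition 2.4 to $A_i=\Phi(x_i,\cdot)$. The points counted by $\nu(\mu)$ belong to $S_{2b}(\mu,p(\mu))$, which proves (7).

Finally, put $\Theta=\liminf_{j\to\infty}\Theta_{1/j}$. The Fatou lemma gives $\mathbb E\Theta\le8$, and (8) follows from (2) and (7). □

We can now state the main result.

**Theorem 2.1.** Consider (P) with $l\ge2$ and a $\phi$-bounded perturbation $c$. Let $Q$ be a cube of side $D$. Suppose that, almost surely, each $F_i-F_l$ varies by at most a constant $L$ on $X_0\cap Q$. Then, for every $\varepsilon>0$,

$$\Big(\mathbb E\,N_\varepsilon(\mathrm{WE}(c)\cap Q)^2\Big)^{1/2}\le\Big[C\Big(1+\frac{\sqrt{n\phi DL}}{\varepsilon}\Big)\Big]^{l-1}. \tag{9}$$

The same bound holds for the larger set $\mathrm{WE}^b(c)\cap Q$, where $b=\varepsilon^2/(50000\,n\phi D)$. Moreover,

$$\mathbb E\,\mathcal H^{l-1}(\mathrm{WE}(c)\cap Q)\le(Cn\phi DL)^{(l-1)/2}. \tag{10}$$

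**Proof.** Assume that $Z=X_0\cap Q$ is nonempty. In Proposition 2.5, take

$$k=l-1,\qquad u=f_l,\qquad y_i=f_i-f_l,\qquad p(\mu)=c_l+\sum_{i<l}\mu_i(c_i-c_l).$$

The function $u$ is bounded below on the compact set $Z$, and $y$ is bounded. We have $\Phi(\cdot,\mu)=\lambda\cdot F$ with $\lambda=(\mu,1-\sum_i\mu_i)$. The slopes of the affine functions $\Phi(x,\cdot)$ lie in a cube of side $L$, so $v$ is $L$-regular. By (1), $\mathrm{WE}^b(c)\cap Q\subset\Gamma^b$ for all $b\ge0$. Now take expectations in (7) and (8). □

In Example 1.1, a common $\phi$-bounded perturbation therefore reduces $N_1$ from at least $2^{n-2}$ to $O(1+\sqrt{n\phi})$ on average.

**Corollary 2.1.** Let $l\ge2$, and let $f$ be bounded on bounded subsets of $X_0$. Then:

(i) For almost every common perturbation, and for almost every $c\in(R^n)^l$, bounded subsets of $\mathrm{WE}(c)$ have finite $\mathcal H^{l-1}$ measure. Up to an $\mathcal H^{l-1}$-null set, $\mathrm{WE}(c)$ is covered by countably many Lipschitz images of $R^{l-1}$.

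(ii) If $\mathrm{WE}(0)$ is nonempty and compact, then $\mathrm{WE}(c)$ is nonempty and lies in one fixed cube for all sufficiently small $c$. For such perturbations, (9) and (10) bound the whole solution set.

**Proof.** (i) It suffices to treat common perturbations: absorb $c_i-c_l$ into $f_i$ and use the Fubini theorem. Finiteness follows from (10), applied to countably many cubes $Q$ and to uniform distributions on countably many cubes.

For the covering, fix $Q$, and let $V(\mu,p)$ be as in the two preceding proofs. It is finite and concave on $R^{k+n}$, $k=l-1$. By the Minty parametrization (see Ref. 21), the graph of its superdifferential is the image of $R^{k+n}$ under a Lipschitz map

$$z\mapsto(\hat\mu(z),\hat p(z),\hat y(z),\hat x(z)).$$

By (1), $\mathrm{WE}(c)\cap Q\subset\hat x(\hat p^{-1}(c))$. Almost every fiber of a Lipschitz map $R^{k+n}\to R^n$ is covered, up to an $\mathcal H^k$-null set, by countably many Lipschitz images of $R^k$ (Ref. 22, Theorem 3.2.22). The map $\hat x$ preserves this property.

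(ii) By Theorem 2.1 of Ref. 1 and convexity, $f_i(x)\ge2\alpha\|x\|-\beta$ on $X_0$ for some $\alpha,\beta>0$ and all $i$. Let $\|c_i\|\le\alpha$ for all $i$, and fix $x_0\in X_0$. Then $F_1$ has a minimizer on $X_0$, which is weakly efficient. Every $x\in\mathrm{WE}(c)$ satisfies $F_i(x)\le F_i(x_0)$ for some $i$, which bounds $\|x\|$ uniformly. □

The next theorem shows that the exponents in Theorem 2.1 are the correct ones.

**Theorem 2.2.** Let $k=l-1\ge1$, $n\ge2k$, and $\phi L\ge320\,knD$. There is a convex problem with $X_0$ in a cube of side $D$, and with each $f_i-f_l$ varying by at most $L$, such that

$$\mathcal H^k(\mathrm{WE}(c))\ge\Big(\frac{\sqrt{n\phi DL}}{62\,k^{3/2}}\Big)^k$$

for every common perturbation $c\in[-1/(2\phi),1/(2\phi)]^n$. In this range, (10) is thus optimal up to a factor depending only on $l$. By (2), so is (9) as $\varepsilon\to0$.

**Proof.** Rescaling the variables and the objectives, we may assume that $D=\phi=1$. Put $m=\lfloor n/k\rfloor-1$ and $M=\sqrt{L/(2m)}$. Then $m\ge n/(3k)$ and $M\ge4\pi k$. For $s\in R$ and $z\in[0,1]^m$, define

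$$q(\mu,z)=\frac L2\mu^2+\sin(M\mu)\sum_jz_j,\qquad u(s,z)=\sup_{\mu\in R}[L\mu s-q(\mu,z)].$$

The function $u$ is finite and convex. Since $\partial_\mu^2q\ge L/2$, the minimum of $u(s,z)-L\mu s$ over $s$ equals $-q(\mu,z)$, and it is attained at $s=\partial_\mu q(\mu,z)/L$.

Let $p\in[-1/2,1/2]^m$. It follows that $(s,z)$ minimizes

$$u(s,z)-L\mu s+p\cdot z \tag{11}$$

whenever $z$ minimizes $\sum_j(p_j-\sin M\mu)z_j$ and $s=\partial_\mu q(\mu,z)/L$. For $\mu\in J=[1/(4k),3/(4k)]$, we have $|s-\mu|\le mM/L\le1/(4k)$, so $s\in[0,1]$.

For each $j$, the equation $\sin M\mu=p_j$ has at least $M/(8\pi k)$ solutions in $J$. Each solution yields a segment of minimizers along which $z_j$ runs from $0$ to $1$ and the other entries of $z$ stay fixed. Segments with different $\mu$ are disjoint, because $\partial_\mu q(\cdot,z)$ is strictly increasing. Segments with different $j$ are not parallel. Hence, their union has length at least

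$$mM/(8\pi k)\ge\sqrt{nL}/(62k^{3/2}).$$

Now take $k$ blocks of variables $(s_i,z^i)\in[0,1]^{m+1}$, and fix any remaining variables at zero. Put

$$f_l=\sum_{i=1}^ku(s_i,z^i),\qquad f_i=f_l-Ls_i,\quad i=1,\dots,k.$$

Let $c_{i0}$ be the coefficient of $s_i$ in $c$. Given $\mu_1,\dots,\mu_k\in J$, the numbers $\lambda_i=\mu_i+c_{i0}/L$ lie in $[0,1/k]$. With $\lambda_l=1-\sum_{i\le k}\lambda_i$, the function $\lambda\cdot F$ is a sum of $k$ functions of the form (11), with parameters $\mu_i$. Thus, $\mathrm{WE}(c)$ contains the product of the $k$ unions of segments. □

A cover of polynomial expected size can also be constructed.

**Theorem 2.3.** Let the assumptions of Theorem 2.1 hold with $X_0\subset Q$ and $L>0$. Put $b=\varepsilon^2/(50000\,n^3\phi D)$. By solving an expected number of at most $Cn^2(1+lL/b)^{l-1}$ scalar convex programs, one obtains a finite subset of $\mathrm{WE}^b(c)$ which has a point within $\varepsilon$ of every point of $\mathrm{WE}(c)$.

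**Proof.** Round the first $l-1$ weights in (1) down to multiples of $b/(lL)$, and adjust the last one. A minimizer for the old weight is a $b$-minimizer for the new one. So, it suffices to cover the set $S\subset\mathrm{WE}^b(c)$ of $b$-minimizers for each of at most $(1+lL/b)^{l-1}$ fixed weights.

Put $\delta=\varepsilon/(3\sqrt n)$, and start from a minimizer $x_0$. Given $x_0,\dots,x_m\in S$ with affine hull $A_m$, choose an orthonormal basis of the normal space of $A_m$. Minimize and maximize each corresponding coordinate of $x-x_0$ over $S$. Stop if all optimal values have modulus at most $\delta$. Otherwise, let $x_{m+1}$ attain the largest modulus, and put $h_{m+1}=\operatorname{dist}(x_{m+1},A_m)>\delta$. Then $S$ is within $\sqrt n\,h_{m+1}$ of $A_m$.

The process stops after $O(n^2)$ programs. At that stage, $S$ is within $\sqrt n\,\delta$ of $A_m$. In Gram–Schmidt coordinates, its projection onto $A_m$ lies in $\prod_{j\le m}[-\sqrt n\,h_j,\sqrt n\,h_j]$. Since $h_1\cdots h_m\le\Delta_m(S)$, this box splits into at most $(3\sqrt n/\delta)^m\Delta_m(S)$ cells with sides at most $\delta$.

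For each cell, find a point of $S$ projecting into it, if there is one. Any two points of $S$ over the same cell are within $3\sqrt n\,\delta=\varepsilon$ of each other. By (4), the expected number of cells is at most

$$\sum_{m\ge0}(9n/\varepsilon)^m(127\,n\phi Db)^{m/2}\le2.\qquad\square$$

**Remark 2.1.** Proposition 2.5 also applies to any $Z\subset\{0,1\}^n$. Take $l\ge2$ linear objectives whose coefficients are independent, lie in $[-1,1]$, and have densities at most $\phi$. With $\varepsilon=1$ and $L=2n$, the expected number of points minimizing some convex combination of the objectives is at most $(Cn\sqrt{l\phi})^{l-1}$. For fixed $l$, this is the square root of the bound in Ref. 13. That bound, however, counts all efficient solutions and permits one arbitrary objective.

## 3. Applications to Penalty Paths

For $r,\gamma>0$, the penalty problem of Ref. 1 associated with $(\mathrm P_c)$ is

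$$(\mathrm P_{c,r})\qquad\min\ \big(F_1(x)+rd(x)^\gamma,\dots,F_l(x)+rd(x)^\gamma\big),\quad\text{s.t. }x\in X.$$

Let $\mathrm{WE}_r(c)$ be its weakly efficient solution set. The penalty term cancels in the differences of the objectives. As a result, we obtain bounds which do not depend on $r$ or on $g$.

**Corollary 3.1.** Let the assumptions of Theorem 2.1 hold with $X\cap Q$ in place of $X_0\cap Q$, and fix $r>0$. Then:

(i) If $\gamma\ge1$, the set $\mathrm{WE}_r(c)\cap Q$ satisfies (9) and (10).

(ii) If $0<\gamma<1$ and the perturbation is common, then

$$\mathbb E\,N_\varepsilon(\mathrm{WE}_r(c)\cap Q)\le[C(1+n\phi DL/\varepsilon^2)]^{l-1}.$$

**Proof.** In case (i), the penalty problem is convex, and Theorem 2.1 applies.

In case (ii), let $\bar x\in\mathrm{WE}_r(c)\cap Q$ and $z_i=f_i(\bar x)-f_l(\bar x)$. Then $\bar x$ minimizes

$$\max_i[f_i(x)-z_i]+rd(x)^\gamma+c\cdot x$$

on $X\cap Q$. Put $b=\varepsilon^2/(25000\,n\phi D)$. Round $z_1,\dots,z_{l-1}$, with errors at most $b/2$, to a fixed grid of at most $(1+L/b)^{l-1}$ points. The point $\bar x$ remains a $b$-minimizer. Apply Proposition 2.3 at each grid point and add the results. □

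From now on, the perturbation is common, $l\ge1$, and $\gamma>1$. This includes the quadratic penalty. Fix positive weights $\lambda_i$ with sum one. Put $\psi=\lambda\cdot f$, and let $M(r,c)$ be the set of minimizers of

$$\psi(x)+c\cdot x+rd(x)^\gamma,\qquad x\in X. \tag{12}$$

Its elements are efficient solutions of $(\mathrm P_{c,r})$.

**Definition 3.1.** A modulus is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. The constraint has an error bound with modulus $\omega$ if, on each bounded subset of $X$, $\operatorname{dist}(x,X_0)$ is at most a constant multiple of $\omega(d(x))$. We put

$$I(\omega)=\int_1^\infty\sqrt{\omega(e^{-s})/s}\;ds.$$

This integral is finite for all Hölder moduli. If $\omega(t)=|\log t|^{-a}$ near $0$, it is finite exactly when $a>1$. In general, splitting the integral at the powers of two gives

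$$I(\omega)<\infty\iff\sum_{j\ge0}2^{j/2}\sqrt{\omega(t_j)}<\infty,\qquad t_j=\exp(-2^j). \tag{13}$$

**Theorem 3.1.** Let $\gamma>1$. Suppose that $\mathrm{WE}(0)$ is nonempty and compact and that each $f_i$ is Lipschitz on bounded subsets of $X$. Then, there are $r_0>0$ and a cube $U$ centered at $0$ with the following properties.

(i) For almost every $c\in U$, the set $M(r,c)$ is a single point $x_r$ for all $r\ge r_0$. The path $r\mapsto x_r$ is continuous and converges to an efficient solution of $(\mathrm P_c)$.

(ii) The length of the path over $[r_0,R]$, averaged over $c\in U$, is $O(\sqrt{\log R})$ as $R\to\infty$.

(iii) If the constraint has an error bound with a modulus satisfying $I(\omega)<\infty$, then the average length of the whole path is finite. In particular, the length is finite for almost every $c\in U$.

**Proof.** We write $C'$ for constants which depend on the problem but not on $c$ or $r$.

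First, we localize the problem. Fix $x_0\in X_0$. By Theorem 2.1 of Ref. 1 and convexity, there are $\alpha,\beta>0$ such that

$$\psi(x)\ge\psi(x_0)+2\alpha\|x-x_0\|-\beta,\qquad\forall x\in X_0.$$

Take $\rho>\beta/\alpha$. The compact sets

$$\{x\in X:\|x-x_0\|=\rho,\ \psi(x)+rd(x)^\gamma\le\psi(x_0)+\alpha\rho\}$$

decrease with $r$ and have empty intersection. Hence, they are empty for all $r\ge r_0$, for some $r_0>0$.

Choose $U\subset\{c:\|c\|\le\alpha\}$, and put $Z=\{x\in X:\|x-x_0\|\le\rho\}$. By convexity, $M(r,c)$ is a nonempty subset of $Z$ for $r\ge r_0$ and $c\in U$. The minimizers of $\psi(x)+c\cdot x$ on $X_0$ also lie in $Z$; let $v_\infty(c)$ be their value.

For $r>0$, let $v(r,c)$ be the minimum of (12) over $Z$. It is continuous, it is concave and nondecreasing in $r$, and $v(r,c)\le v_\infty(c)$. In particular, $M$ has a closed graph over $[r_0,\infty)\times U$.

(i) Since $\gamma>1$, the function $d^\gamma$ is constant on the convex set $M(r,c)$. Fix a coordinate $i$ and rationals $s_1<s_2$. Let $\mathcal N$ be the set of $c\in U$ such that, for some $r\ge r_0$, the set $M(r,c)$ contains points with $i$th coordinates $s_1$ and $s_2$. This set is $\sigma$-compact. We show that it is null.

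Let $c,c'\in\mathcal N$ differ only in their $i$th coordinates $t,t'$. Let $r,r'$ be corresponding parameters, and let $y,y'$ be the corresponding values of $d^\gamma$. Adding the optimality inequalities for $x\in M(r,c)$ and $x'\in M(r',c')$ gives

$$(t-t')(x_i-x_i')+(r-r')(y-y')\le0.$$

We can choose $x_i-x_i'=\pm(s_2-s_1)$. Therefore,

$$(s_2-s_1)|t-t'|\le-(r-r')(y-y')\le\tfrac14\big[(r-y)-(r'-y')\big]^2.$$

Split a bounded range of $r-y$ into $N$ equal intervals. The corresponding values of $t$ have total outer measure $O(1/N)$. Thus, every line parallel to the $i$th axis meets $\mathcal N$ in a null set, and $\mathcal N$ is null.

Outside countably many such sets, all $M(r,c)$ are singletons. The path is then continuous, because its graph is closed and it stays in $Z$.

The quantities $rd(x_r)^\gamma$ are bounded, and $\psi(x_r)+c\cdot x_r\le v_\infty(c)$. So, every limit point as $r\to\infty$ minimizes $\psi(x)+c\cdot x$ on $X_0$ and is efficient. This minimizer is unique whenever the concave function $v_\infty$ is differentiable at $c$, which holds almost everywhere.

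(ii) Let $c$ be uniformly distributed on $U$. If $x_r=x_{r'}$, this point is optimal for all intermediate parameters. Hence, the path never returns to a point it has left, and its length over an interval is at most the $\mathcal H^1$ measure of its image.

For $j\ge0$, put

$$R_j=2^{j-1}r_0,\qquad a_j(c)=v(R_j,c)-v(R_j/2,c).$$

Write $r=R_j(3+\mu)$. The range $|\mu|\le1$ corresponds to $[2^jr_0,2^{j+1}r_0]$. By concavity and monotonicity, $\mu\mapsto v(r,c)$ is $2a_j(c)$-Lipschitz on $[-2,2]$.

Apply Proposition 2.5 with $k=1$, $u=\psi+3R_jd^\gamma$, $y=R_jd^\gamma$, and $p(\mu)=c$. By (8) and the Cauchy–Schwarz inequality, the length $\ell_j$ of this part of the path satisfies

$$\mathbb E\,\ell_j\le C'\sqrt{\mathbb Ea_j}. \tag{14}$$

The series $\sum_ja_j(c)$ telescopes and is bounded uniformly in $c$. Hence, $\sum_{j<J}\mathbb E\,\ell_j\le C'\sqrt J$, which proves (ii).

(iii) A minimizer $x$ of (12) on $Z$ satisfies $d(x)\le(C'/r)^{1/\gamma}$. Compare $x$ with its nearest point in $X_0$. The Lipschitz property and the error bound give

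$$v_\infty(c)-v(r,c)\le C'\omega\big((C'/r)^{1/\gamma}\big).$$

Consequently, there is an integer $i_0$ such that $\sum_{j\ge2^i}\mathbb Ea_j\le C'\omega(t_{i-i_0})$ for all large $i$. Together with (14), this yields

$$\sum_{2^i\le j<2^{i+1}}\mathbb E\,\ell_j\le C'2^{i/2}\sqrt{\omega(t_{i-i_0})}.$$

By (13), the right-hand side is summable. □

The integral test in (iii) cannot be weakened. When it fails, the path can have infinite length for every nonzero linear objective, so no small perturbation helps.

**Theorem 3.2.** Let $\omega$ be a modulus with $I(\omega)=\infty$. There is a convex function $g:R^2\to[0,\infty)$ with the following properties, where $X=R^2$, $Y=R$, and $K=R_+$.

(i) The feasible set is the unit disc, and the constraint has an error bound with modulus $\omega$.

(ii) For every $p\ne0$, $\gamma>1$, and $r>0$, the function $p\cdot x+rg(x)^\gamma$ has a unique minimizer $x_r$. The path $r\mapsto x_r$ has infinite length on every interval $[r_0,\infty)$.

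**Proof.** Scale $\omega$ so that $\omega(1)=1$. Put

$$a_j=2^{-j}[\omega(t_{j+1})-\omega(t_{j+2})]\in[0,1].$$

Then $\omega(t_{i+1})=\sum_{j\ge i}2^ja_j$. Taking square roots and summing gives

$$\sum_i2^{i/2}\sqrt{\omega(t_{i+1})}\le4\sum_j2^j\sqrt{a_j}.$$

By (13),

$$\sum_j2^j\sqrt{a_j}=\infty. \tag{15}$$

Indices with $a_j=0$ are omitted below.

We define $g$ through the support functions of its level sets. Let $\chi:R\to[0,1]$ be smooth, with compact support in $(1,2)$, and equal to $1$ on $[5/4,7/4]$. Put $m_j=\lceil a_j^{-1/2}\rceil$. For $t>0$ and $s=-\log t$, define

$$H_j(t,\theta)=a_j\int_0^{\min\{t,t_j\}}\frac{d\tau}{\max\{\tau,t_{j+1}\}}+\eta\,a_j\,\chi(2^{-j}s)\sin(m_j\theta+s),$$

and let $H_j(0,\theta)=0$. Here, $\eta>0$ is a small constant.

The first term is concave and nondecreasing in $t$. The second is supported in $(t_{j+1},t_j)$. On this interval, the first term has derivatives $a_j/t$ and $-a_j/t^2$, while the first two $t$-derivatives of the second term are bounded by $C\eta a_j/t$ and $C\eta a_j/t^2$. Also, $|\partial_\theta^2H_j|\le4\eta$.

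Thus, we can fix $\eta<1/4$, independently of $j$, so that every $H_j$ is concave and nondecreasing in $t$. Then $0\le H_j\le2^{j+1}a_j$, and the series in

$$H(t,\theta)=1+t+\sum_jH_j(t,\theta)$$

converges uniformly.

For each $t$, at most one term depends on $\theta$. Hence, $H+\partial_\theta^2H>0$, and $H(t,\cdot)$ is the support function of a strictly convex body $G_t$. Put

$$g(x)=\min\{t\ge0:x\in G_t\}.$$

This function is finite. It is convex because $H$ is concave and increasing in $t$.

(i) The set $G_0$ is the unit disc. Let $t_{J+1}<t\le t_J$. For $j<J$, the concavity of $\omega$ gives

$$H_j(t,\theta)=a_jt/t_{j+1}\le2^{-j}\omega(t).$$

The terms with $j\ge J$ add up to at most $2\omega(t_{J+1})\le2\omega(t)$. Since $t\le\omega(t)$, we get $H(t,\theta)-1\le5\omega(t)$. So, $\operatorname{dist}(x,G_0)\le5\omega(g(x))$ whenever $g(x)\le t_0$. For $g(x)>t_0$, the error bound is immediate on bounded sets.

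(ii) Write $p=-\|p\|(\cos\theta,\sin\theta)$. The problem reduces to minimizing the strictly convex function $-\|p\|H(t,\theta)+rt^\gamma$ over $t\ge0$. Its minimizer $t(r)$ is positive, continuous, and nonincreasing, and it tends to $0$ as $r\to\infty$.

The point $x_r$ is the unique point of $G_{t(r)}$ with outer normal $(\cos\theta,\sin\theta)$. Its component along $(-\sin\theta,\cos\theta)$ is $\partial_\theta H(t(r),\theta)$. While $s=-\log t(r)$ runs through $[5\cdot2^j/4,\,7\cdot2^j/4]$, this component equals

$$\eta\,a_jm_j\cos(m_j\theta+s).$$

Its variation there is at least $2\eta\sqrt{a_j}\,\lfloor2^{j-1}/\pi\rfloor$. The path over $[r_0,\infty)$ passes through all but finitely many of these intervals. By (15), its length is infinite. □
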